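# Varying Horizon Learning Economic MPC Under Cost Drift: Nearly Matching Regret Bounds From the Allan Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much economic performance must be lost when economic model predictive control (EMPC) learns its cost from drifting measurements. The plant is known, nonlinear and constrained. Its nominal model is controllable in finite time, and disturbances are confined to a tube. Up to a known error, the cost is an unknown combination of finitely many kernels plus an arbitrary exogenous additive drift. Neither convexity nor dissipativity is assumed.

A randomized varying horizon EMPC is constructed, whose optimal control problems are solved globally. It satisfies the constraints and needs no information about the drift. Its expected regret over $T$ steps is bounded by an explicit function of the Allan variance of the drift, plus a term linear in the tube and kernel errors.

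For undisturbed plants whose kernels can form a double well at two steady states, this bound is minimax optimal up to logarithmic factors, for every Allan variance profile. In that setting, Gaussian $1/f^\beta$ drift with $0\le\beta\le2$ gives the regret exponent $\min\{(1+\beta)/(2+\beta),\,2/3\}$. If the kernel weights also move at a small speed $\mu$, the optimal average loss is $\mu^{1/(3+\min\{\beta,1\})}$ up to logarithmic factors. It is attained with a tuned restart period.

## 1 INTRODUCTION

Economic model predictive control (EMPC) optimizes the operating cost of a constrained plant directly. When this cost is known, its performance theory is well developed. Average performance bounds hold with terminal constraints (Angeli et al., 2012), without them under dissipativity (Grüne, 2013; Müller and Grüne, 2016), and for tube-based schemes (Bayer et al., 2014).

Less is known when the cost has to be learned. Gros and Zanon (2020) tune EMPC by reinforcement learning. Xiong et al. (2025) consider an unknown, time-varying cost that is measured with noise of unknown distribution. They fit it with mixed kernels and vary the prediction horizon online. Following the multi-objective approach of He et al. (2015), they use a horizon-dependent contraction constraint to make their feasibility and stability analysis independent of the regressor. The economic benefits of learning and of varying the horizon are shown by simulation. This leaves open what performance any controller can guarantee from such measurements.

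Online learning gives partial answers in terms of the regret over $T$ steps. Regret of order $\sqrt T$ is attainable in finite controlled systems with independent noise (Jaksch et al., 2010). It is also attainable in static problems with an arbitrary bounded baseline (Krishnamurthy et al., 2018).

Dynamics and drift together are harder. Removing the drift requires comparing two modes of operation at nearby times, and changing the mode is costly. For bandits with switching costs, Cesa-Bianchi et al. (2013) obtained a $T^{2/3}$ lower bound from a random-walk baseline. Dekel et al. (2014) obtained it, up to logarithms, from a bounded multiscale baseline; see Gan (2026) for the logarithmic factor. Upper bounds with exponent $2/3$ are due to Arora et al. (2012) and, for finite deterministic systems, Dekel and Hazan (2013). These results treat the two extremes of independent noise and worst-case drift. We know of no result that gives the optimal regret as a function of the size of the drift at each time scale, even for two-armed bandits with switching costs.

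In this paper, that function is identified. Let $a_N$ bound the Allan variance (Allan, 1966) of the drift, which is half the mean squared difference between adjacent $N$-step averages. If $Na_N$ is nondecreasing and $T$ is large, the rate takes the form

$$\min_N\Big\{(T^2a_N)^{1/3}+(TNa_N)^{1/2}\Big\}.$$

The general form is given in (6). The variable $N$ is a prediction horizon of the proposed controller. Short horizons pay often for transients, while long horizons let the drift accumulate between the measurements being compared.

Under the tube, controllability and kernel assumptions of Section 2, there are three contributions.

1) A varying horizon EMPC attains this rate up to logarithmic factors and a term linear in the tube and kernel errors (Theorem 2). The drift must be exogenous, but it may be unbounded, dependent, nonstationary or deterministic. The controller does not know $a_N$.

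2) For undisturbed plants with a double well in the span of the kernels, a lower bound matches this rate up to logarithmic factors (Theorem 3). It holds for every profile $(a_N)$, and for every Gaussian drift with spectral slope between $0$ and $-2$. Two suitably placed Gaussian kernels suffice.

3) For the same plants and spectra, the optimal loss is determined up to logarithmic factors when the weights move as well (Theorem 4). White noise gives the exponent $1/3$ known for static bandits (Besbes et al., 2014). Flicker noise and random-walk drift lower it to $1/4$.

Several tools are borrowed. Randomization against arbitrary noise is classical (Granichin, 2004) and underlies switchback experiments (Bojinov et al., 2023). The Allan variance is used to choose switching times in radio astronomy (Schieder and Kramer, 2001). The learning scheme is a phased elimination (Lattimore et al., 2020) with barycentric spanners (Awerbuch and Kleinberg, 2008). The lower bound develops the scale-by-scale counting of Dekel et al. (2014). The main new steps are a reduction of long-run operation to experiments of any sufficiently large horizon, with constants independent of the horizon, and a probing budget that adapts to the unknown drift.

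Section 2 states the problem. Section 3 constructs the controller, and Section 4 proves the upper and lower bounds. Section 5 gives examples and Section 6 concludes. Two proofs are deferred to the Appendix.

**Notation:** A number is *dyadic* if it is one of $1,2,4,\dots$, and $\lceil s\rceil_2$ is the least dyadic number not below $s$. Time intervals $[a,b)$ consist of integers. The norm is Euclidean, $\log$ has base 2, and $\mathcal A-\mathcal A$ is the set of differences of elements of $\mathcal A$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors. Ties are broken by fixed measurable rules.

## 2 PROBLEM DESCRIPTION AND PRELIMINARY

Consider the plant

$$x_{k+1}=f(x_k,u_k)+\delta_k,\qquad \delta_k\in W,\qquad w_k=(x_k,u_k)\in Z. \tag{1}$$

The map $f$ is known and continuous, $Z$ is compact, and the state is measured. Given a compact tightened set $\bar Z\subseteq Z$, a *nominal trajectory* is a sequence $\bar w_k=(\bar x_k,\bar u_k)\in\bar Z$ with $\bar x_{k+1}=f(\bar w_k)$.

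**Assumption 1.** There are a radius $\bar r\ge0$ and a causal feedback with the following property. Whenever a nominal trajectory starting at $x_0$ is supplied online, the feedback ensures $w_k\in Z$ and $\|w_k-\bar w_k\|\le\bar r$ for all disturbances.

This is the usual tube property. The plant is called *undisturbed* if $W=\{0\}$, $\bar Z=Z$ and $\bar r=0$. Assumption 1 is then automatic.

**Assumption 2.** There are a steady state $w_s=(x_s,u_s)\in\bar Z$ and an integer $D\ge1$ with the following property. The state $x_0$, and the states $x$ and $f(x,u)$ for all $(x,u)\in\bar Z$, can each be reached from $x_s$ and steered to $x_s$ by nominal trajectories of $D$ steps.

Put $P=2D+1$ and $N_0=\lceil P\rceil_2$. The plant is operated for a known dyadic number $T\ge2N_0$ of steps. At time $k$ it incurs the unknown cost $L_k^e(w_k)$, and the controller measures $y_k=L_k^e(w_k)+\varpi_k$.

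**Assumption 3.** A continuous kernel vector $\phi:Z\to\mathbb R^S$ and a number $\varepsilon\ge0$ are known, with $\phi(w_s)=0$ and $\|\phi\|\le1$. There are an unknown vector $\theta$ with $\|\theta\|\le1$ and unknown numbers $b_k$ such that

$$|L_k^e(w)-b_k-\theta^\top\phi(\bar w)|\le\varepsilon \tag{2}$$

for all $k$, $\bar w\in\bar Z$ and $w\in Z$ with $\|w-\bar w\|\le\bar r$. The *drift* $e_k=b_k+\varpi_k$ is exogenous. That is, each random number drawn by the controller is independent of the whole drift sequence and the preceding history, taken jointly.

The *regret* is

$$R_T=\sum_{k<T}L_k^e(w_k)-\inf\sum_{k<T}L_k^e(\bar w_k'), \tag{3}$$

where the infimum is over all nominal trajectories from $x_0$. This benchmark knows all costs in advance and has no terminal constraint.

**Definition 1.** For dyadic $N$, the intervals $[2Nt,2N(t+1))$, $t\ge0$, are the *$N$-slots*. For a sequence $s$, let

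$$d_{N,t}(s)=\frac1N\sum_{i=0}^{N-1}\big(s_{2Nt+i}-s_{2Nt+N+i}\big). \tag{4}$$

Positive numbers $a_N$ form an *Allan profile* of $e$ if

$$\frac Nn\sum_{0\le t<n/(2N)}\mathbb E\,d_{N,t}(e)^2\le a_N \tag{5}$$

for all dyadic $N\ge N_0$ and dyadic $n$ with $2N\le n\le T$. The associated rate is

$$\rho(n)=\min\Big\{n,\ \min_{N_0\le N\le n/2}\big[(n^2a_N)^{1/3}+(nNa_N)^{1/2}\big]\Big\},\qquad \rho_T^*=\max_{n\le T}\rho(n), \tag{6}$$

where $N$ and $n$ are dyadic and an empty minimum is $+\infty$.

**Definition 2.** Let $p:(0,\pi]\to(0,\infty)$ be nonincreasing, with $\omega^2p(\omega)$ nondecreasing. A centered Gaussian drift is *regular with spectrum $p$* in either of two cases:

- it is stationary with spectral density $p$;
- $e_{-1}=0$, and its increments are stationary with spectral density $|1-\mathrm e^{\mathrm i\omega}|^2p(\omega)$.

Unit white noise has spectral density 1.

The squared gain of the filter (4) is

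$$\frac{4\sin^4(N\omega/2)}{N^2\sin^2(\omega/2)}\le4\pi^2\min\{(N\omega)^2,(N\omega)^{-2}\}.$$

Integrate this against $p(\omega)\,d\omega/\pi$, separately below and above $1/N$. The two monotonicity conditions show that a regular drift has the profile

$$a_N=4\pi\,p(1/N)/N. \tag{7}$$

The goal is to find the smallest worst-case expected regret for each profile, and one controller that nearly attains it for all profiles.

**Remark 1.** The normalizations in Assumption 3 amount to centering the kernels and choosing units. The number $\varepsilon$ covers the kernel approximation error, the variation of the cost across the tube, and small changes of its shape over time. The steady state $w_s$ is chosen by the user and need not be economical.

## 3 COST LEARNING-BASED EMPC WITH VARYING HORIZONS

### 3.1 Loops and Horizon-Dependent Constraints

A *loop* is a nominal trajectory from $x_s$ to $x_s$. Let $\mathcal F_N$ be the compact set of feature sums $\sum_{i<N}\phi(\bar w_i)$ of $N$-step loops, with $\mathcal F_0=\{0\}$. Loops can be concatenated, and resting at $w_s$ gives $0\in\mathcal F_N\subseteq\mathcal F_{N+1}$. Define

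$$\mathcal V=\overline{\bigcup_{N\ge1}\mathcal F_N/N},\qquad \ell^*=\min_{v\in\mathcal V}\theta^\top v=\theta^\top v^*,\qquad \mathcal B=\operatorname{conv}(\mathcal F_P\cup-\mathcal F_P).$$

The set $\mathcal V$ lies in the unit ball, and it is convex by concatenation. Any nominal trajectory of $n$ steps becomes a loop after $2D$ steps are added. Hence it satisfies

$$\sum_{i<n}\theta^\top\phi(\bar w_i)\ge n\ell^*-4D. \tag{8}$$

The next lemma shows that every long-run average can be imitated at every horizon. The total error is bounded and is generated by short loops.

**Lemma 1.** Let $C_0=8(D+1)(S+1)$. For all $v\in\mathcal V$ and integers $N\ge0$, there is $\Phi\in\mathcal F_N$ with $\Phi-Nv\in C_0\mathcal B$.

**Proof.** See Appendix. $\square$

Put $H=(C_0+2)P$. The controller keeps a finite list $\mathcal C$ of pairs $(\vartheta,c)$ with $\|\vartheta\|\le1$. For a horizon $N$ and a weight vector $\zeta$, its optimal control problem is

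$$\min\ \sum_{i<N}\zeta^\top\phi(\bar w_i) \tag{9a}$$

$$\text{s.t.}\quad \bar x_{i+1}=f(\bar w_i),\quad \bar w_i\in\bar Z,\quad \bar x_0=\bar x_N=x_s, \tag{9b}$$

$$\sum_{i<N}\vartheta^\top\phi(\bar w_i)\le Nc+H\quad\text{for all }(\vartheta,c)\in\mathcal C. \tag{9c}$$

Like the contraction constraint (12d-1) of Xiong et al. (2025), the bound in (9c) is affine in the horizon. Here it is imposed on previously learned economic costs.

Let $\mathcal A_N\subseteq\mathcal F_N$ be the set of feasible feature sums, and let

$$\mathcal V(\mathcal C)=\{v\in\mathcal V:\vartheta^\top v\le c\text{ for all }(\vartheta,c)\in\mathcal C\}.$$

**Lemma 2.** Let $v,v'\in\mathcal V(\mathcal C)$.

(a) For every $N\ge1$, there is $\Phi\in\mathcal A_N$ with $\|\Phi-Nv\|\le H$.

(b) For every $N\ge P$ and $\zeta\in\mathbb R^S$,

$$N|\zeta^\top(v-v')|\le(2C_0+1)\max_{\Delta\in\mathcal A_N-\mathcal A_N}|\zeta^\top\Delta|. \tag{10}$$

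**Proof.** Every $\Phi\in\mathcal F_N$ within distance $H$ of $Nv$ satisfies (9c). Elements of $\mathcal B$ have norm at most $P$, so Lemma 1 gives (a).

Let $\Omega$ be the maximum in (10). Take $\Phi_0\in\mathcal F_{N-P}$ from Lemma 1 for $v$. For every $\Psi\in\mathcal F_P$,

$$\|\Phi_0+\Psi-Nv\|\le C_0P+2P=H,$$

so $\Phi_0+\Psi\in\mathcal A_N$. Comparing with $\Psi=0$ gives $|\zeta^\top\Psi|\le\Omega$. This bound extends to all of $\mathcal B$.

Now take $\Phi,\Phi'\in\mathcal A_N$ from Lemma 1 for $v,v'$. Then $|\zeta^\top(\Phi-\Phi')|\le\Omega$, and each of the two approximation errors contributes at most $C_0\Omega$. $\square$

A *spanner* at horizon $N$ consists of $\Delta_{N,1},\dots,\Delta_{N,S}\in\mathcal A_N-\mathcal A_N$ such that every element of $\mathcal A_N-\mathcal A_N$ is a combination of them with coefficients in $[-2,2]$.

Awerbuch and Kleinberg (2008) show that a compact set spanning $\mathbb R^S$ has such a spanner, computable with $O(S^2\log 2S)$ linear optimizations over the set. If the span is smaller, one first finds it with at most $S$ optimizations, works inside it, and pads with zero vectors. Each linear optimization over $\mathcal A_N-\mathcal A_N$ consists of two instances of (9).

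### 3.2 Cost Learning by Randomized Ordering

Set

$$G=\lceil S\log T\rceil_2,\quad \lambda=\ln(2GT^2),\quad M_0=\lceil4\lambda\rceil_2,\quad K=2GM_0,\quad C_1=4S(2C_0+1).$$

A *probe* compares two $N$-step loops whose feature sums differ by $\Delta$. It takes place in a time window made of a dyadic number of $N$-slots. It uses a dyadic number $M\ge M_0$ of these slots.

---

**Algorithm 1:** One probe

1. Divide the slots of the window into groups of $M$ consecutive slots. Select one group uniformly at random.
2. In each selected slot $t$, draw a fair sign $\sigma_t$. Run the two loops in their given order if $\sigma_t=1$, and in reverse order otherwise. Record $Y_t=\sigma_td_{N,t}(y)$.
3. Let $\bar Y$ be the mean of the $Y_t$, and let $\hat s^2=M^{-1}\sum_t(Y_t-\bar Y)^2$. Return $\bar Y$ and the radius $r=2\hat s\sqrt{\lambda/M}+4\varepsilon$.

---

The radius comes from Student's statistic under sign symmetry (cf. Efron, 1969).

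**Lemma 3.** Let $q$ be the mean of $d_{N,t}(e)^2$ over the selected slots. Then, surely,

$$r\le2\sqrt{\lambda q/M}+6\varepsilon. \tag{11}$$

With probability at least $1-2\exp(-\lambda)$,

$$|\bar Y-\theta^\top\Delta/N|\le r. \tag{12}$$

**Proof.** Put $\xi_t=\sigma_td_{N,t}(e)$, and let $\bar\xi$ be the mean of these numbers. By (2), $Y_t$ differs from $\theta^\top\Delta/N+\xi_t$ by at most $2\varepsilon$. The empirical standard deviation is a seminorm, so

$$\Big|\hat s-\sqrt{q-\bar\xi^2}\Big|\le2\varepsilon.$$

Together with $2\sqrt{\lambda/M}\le1$, this gives (11).

Condition on the drift, the past and the selected group. By Hoeffding's inequality, $\bar\xi^2\le2\lambda q/M\le q/2$ with the stated probability. In that case $\sqrt{q/2}\le\hat s+2\varepsilon$, and

$$|\bar Y-\theta^\top\Delta/N|\le2\sqrt{\lambda/M}\,(\hat s+2\varepsilon)+2\varepsilon\le r.\qquad\square$$

### 3.3 Varying Horizon EMPC Algorithm

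The controller works in phases $[n,2n)$ and keeps an accuracy level $\eta$. It applies each planned loop in full, through the feedback of Assumption 1. If an instance of (9) is infeasible, the resting loop is used as its solution.

---

**Algorithm 2:** Varying horizon learning EMPC, run until time $T$

**Step 1.** (Initialization) Steer the nominal state to $x_s$ and rest there until time $n=KN_0$. Set $\mathcal C=\emptyset$, $\eta=1$ and $\hat\theta=0$.

**Step 2.** (Design) Set the probing budget

$$m=\big\lceil\max\{M_0,\ n\eta/(GH)\}\big\rceil_2. \tag{13}$$

Compute a spanner for each dyadic horizon $N$ with $N_0\le N\le n/K$.

**Step 3.** (Operation) Divide $[n,2n)$ into $G$ equal windows. By a fixed rule, give each pair $(N,j)$ its own window. Probe $\Delta_{N,j}$ there with $M=\min\{m,n/(2NG)\}$, obtaining $\bar Y_{N,j}$ and $r_{N,j}$. Fill each remaining stretch of each window with one solution of (9), using $\zeta=\hat\theta$ and the length of the stretch as the horizon.

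**Step 4.** (Horizon selection and learning) Let $N^*$ minimize $r_N=\max_jr_{N,j}$. Set

$$\hat\theta\in\arg\min_{\|\vartheta\|\le1}\max_j\big|\vartheta^\top\Delta_{N^*,j}/N^*-\bar Y_{N^*,j}\big|,\qquad \eta'=C_1r_{N^*}+H/n.$$

**Step 5.** (Contraction) If $\eta'<\eta$, let $n\hat c$ be the optimal value of (9) with horizon $n$ and $\zeta=\hat\theta$, append $(\hat\theta,\hat c+3\eta')$ to $\mathcal C$, and set $\eta=\eta'$. In either case, double $n$ and return to Step 2.

---

There are at most $S\log T\le G$ pairs $(N,j)$, and $n/(2NG)\ge M_0$. Thus Step 3 is well defined.

**Remark 2.** Rule (13) spends about as much on transients as the phase may already lose through inaccuracy. This is why no estimate of the profile is needed. The whole run uses $O(S^2\log(2S)\log^2T)$ instances of (9). These must be solved globally, and their horizons range up to $T/2$. No claim is made about the time needed to solve them.

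## 4 FEASIBILITY AND MINIMAX REGRET

### 4.1 Guarantees of the Proposed Scheme

Let $\mathcal E$ be the event that (12) holds for every probe. There are at most $GT$ probes, so $\mathbb P(\mathcal E)\ge1-1/T$.

**Lemma 4.** On $\mathcal E$, the following hold at the start of every phase:

$$\vartheta^\top v^*\le c-\eta\ \text{ for all }(\vartheta,c)\in\mathcal C,\qquad \theta^\top v\le\ell^*+4\eta\ \text{ for all }v\in\mathcal V(\mathcal C). \tag{14}$$

Consequently, for all $N\ge1$ and $\Phi\in\mathcal A_N$,

$$\theta^\top\Phi-N\ell^*\le4(N\eta+H). \tag{15}$$

**Proof.** Initially (14) is trivial. Suppose it holds in the phase $[n,2n)$, and that Step 5 appends a pair. Write $r=r_{N^*}$.

On $\mathcal E$, the choice of $\hat\theta$ gives $|(\hat\theta-\theta)^\top\Delta_{N^*,j}|\le2N^*r$ for all $j$. The spanner property and Lemma 2(b) then yield

$$|(\hat\theta-\theta)^\top(v-v^*)|\le C_1r\quad\text{for all }v\in\mathcal V(\mathcal C). \tag{16}$$

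Lemma 2(a) gives $\hat c\le\hat\theta^\top v^*+H/n$.

For a bound in the other direction, let $n\hat v\in\mathcal A_n$ attain the value $n\hat c$. Whenever $\mathcal C\ne\emptyset$, an earlier update ensures $\eta\ge H/n$. By (9c) and (14), the midpoint of $\hat v$ and $v^*$ therefore lies in $\mathcal V(\mathcal C)$. Apply (16) to this midpoint and use the optimality of $v^*$. This gives $\hat c\ge\hat\theta^\top v^*-2C_1r$.

Hence $v^*$ satisfies the new constraint with margin $\eta'$. It satisfies the old ones with margin $\eta>\eta'$. If $v\in\mathcal V$ satisfies all the constraints, then

$$\theta^\top(v-v^*)\le\hat c+3\eta'-\hat\theta^\top v^*+C_1r\le4\eta'.$$

This proves (14) by induction.

For (15), put $t=\eta/(\eta+H/N)$. By (9c) and the first part of (14), the point $(1-t)v^*+t\Phi/N$ lies in $\mathcal V(\mathcal C)$. The second part gives $t(\theta^\top\Phi/N-\ell^*)\le4\eta$. $\square$

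**Theorem 1.** Under Assumptions 1–3, Algorithm 2 ensures $w_k\in Z$ for all $k<T$. With probability at least $1-1/T$, every instance of (9) that it meets is feasible.

**Proof.** The algorithm always supplies a nominal trajectory, so Assumption 1 gives the first claim. On $\mathcal E$, Lemma 4 gives $v^*\in\mathcal V(\mathcal C)$, and Lemma 2(a) gives feasibility at every horizon. $\square$

**Theorem 2.** Under Assumptions 1–3, Algorithm 2 satisfies

$$\mathbb ER_T\le\Lambda\,(1+\rho_T^*)+170\,C_1\varepsilon T \tag{17}$$

for every Allan profile of the drift. Here $\Lambda\le C(SD\log T)^C$ for an absolute constant $C$.

**Proof.** Let $\bar R=\sum_{k<T}(\theta^\top\phi(\bar w_k)-\ell^*)$. By (2) and (8),

$$R_T\le\bar R+4D+2\varepsilon T. \tag{18}$$

This holds whatever the initial state of the benchmark. Write $z_n=n\eta$ for the value at the start of the phase $[n,2n)$.

**Part 1: the cost of a phase.** Each window contains at most $2m+2\le3m$ loops. On $\mathcal E$, by (13) and (15), the phase contributes at most

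$$4z_n+12GHm\le28z_n+24GHM_0 \tag{19}$$

to $\bar R$. The initialization contributes at most $2KN_0$. The complement of $\mathcal E$ contributes at most 2 in expectation.

**Part 2: the next accuracy level.** Fix a dyadic $N$ with $N_0\le N\le n/K$. Let $A$ be the mean of $d_{N,t}(e)^2$ over the $N$-slots of $[n,2n)$. By (5), $\mathbb EA\le4a_N$. Let $\mathbb E_n$ denote expectation given the whole drift and the history before time $n$.

Let $q_j$ be the quantity in Lemma 3 for the probe $(N,j)$. Its group is uniform, so $\mathbb E_nq_j$ is the mean of $d_{N,t}(e)^2$ over its window. The windows are disjoint, and each is a fraction $1/G$ of the phase. Hence $\sum_j\mathbb E_nq_j\le GA$.

Moreover, $1/M\le GH/z_n+2NG/n$. By (11) and Jensen's inequality,

$$\mathbb E_nr_N\le6\varepsilon+2G\sqrt{\lambda A}\,\Big(\sqrt{H/z_n}+\sqrt{2N/n}\Big).$$

Steps 4 and 5 give $z_{2n}\le\min\{2z_n,\ 2nC_1r_N+2H\}$. With $X=4C_1Gn\sqrt{\lambda HA}$, it follows that

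$$\mathbb E_nz_{2n}\le\min\Big\{2z_n,\frac{X}{\sqrt{z_n}}\Big\}+4C_1G\sqrt{2\lambda nNA}+2H+12C_1n\varepsilon.$$

The minimum is at most $(2z_n)^{1/3}(X/\sqrt{z_n})^{2/3}=(2X^2)^{1/3}$, which does not depend on $z_n$. Taking expectations and using concavity in $A$ gives

$$\mathbb Ez_{2n}\le\Lambda'\big[(n^2a_N)^{1/3}+(nNa_N)^{1/2}\big]+2H+12C_1n\varepsilon, \tag{20}$$

where $\Lambda'\ge1$ is polynomially bounded in $S$, $D$ and $\log T$.

**Part 3: summation.** Put $n'=2n/K$. The horizons allowed in (20) are exactly those in the definition of $\rho(n')$. Also $z_{2n}\le2n=Kn'$. Hence

$$\mathbb Ez_{2n}\le K\Lambda'\rho(n')+2H+12C_1n\varepsilon.$$

The first phase has $z_n=KN_0$. The last bound is needed for fewer than $\log T$ values $n\le T/4$, whose sum is at most $T/2$. Summing (19) and using (18) proves (17). $\square$

**Remark 3.** Suppose that $\theta^\top\phi$ is strictly dissipative on $\bar Z$ at an unknown steady state $w^*$, with bounded storage function $\Upsilon$ and rate $\alpha$. Summing the dissipation inequality gives

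$$\sum_{k<T}\alpha(\|\bar w_k-w^*\|)\le\bar R+2\sup|\Upsilon|.$$

The proof above therefore also bounds the average deviation from the optimal steady state. Unlike the scheme of Xiong et al. (2025), Algorithm 2 uses a terminal equality and is not claimed to be input-to-state stable. Corollary 1 shows that some continuing motion is unavoidable.

### 4.2 Lower Bounds for All Controllers

From now on, the plant is undisturbed and satisfies Assumption 2. The kernels are normalized as in Assumption 3, and

$$L_k^e=\theta_k^\top\phi+e_k,\qquad \varpi_k=0,\qquad \|\theta_k\|\le1.$$

A *controller* is any causal, possibly randomized law that respects the constraints. It may know $T$ and the distribution of $e$. Unless stated otherwise, the constants $c,C>0$ depend only on the plant and the kernels.

**Assumption 4.** There are steady states $w^\pm=(x^\pm,u^\pm)\in Z$ with $x^+\ne x^-$, and functions $h=\theta_h^\top\phi$ and $g=\theta_g^\top\phi$, such that

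$$h(w^+)=h(w^-),\qquad h(w)\ge h(w^+)+\operatorname{dist}(w)^2\ \text{ on }Z,\qquad g(w^+)-g(w^-)=2.$$

Here $\operatorname{dist}(w)$ is the distance to $\{w^+,w^-\}$. The function $g$ is Lipschitz with constant $L_g$.

The points $w^\pm$ are called the *wells*. Section 5.1 verifies this assumption for Gaussian kernels.

Every profile is realized by a Gaussian drift. Extend the profile by $a_N=a_{N_0}$ for $N<N_0$. Let $\chi_{N,t}$ equal $1/2$ on the first half of the $t$-th $N$-slot, $-1/2$ on its second half, and zero elsewhere. The *Haar drift* is

$$e=\sum_{N\le T/2}\ \sum_{t<T/(2N)}\xi_{N,t}\,\chi_{N,t},\qquad \xi_{N,t}\sim\mathcal N(0,2a_N)\ \text{independent}. \tag{21}$$

By orthogonality, $d_{N,t}(e)=\xi_{N,t}$. Thus (5) holds with equality.

The lower bounds compare two environments. Let $J$ be a time interval of dyadic length $\nu$. Choose $\tau_k\in[0,1]$ on $J$, with $\sum_J\tau_k\ge\nu/2$ and $|\tau_{k+1}-\tau_k|\le2/\nu$. Put

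$$c_0=\frac1{2\|\theta_h\|},\qquad 0<\kappa\le\kappa_0=\min\Big\{\frac1{2\|\theta_g\|},\frac{c_0}{4L_g^2}\Big\}.$$

The two environments have the same weights before $J$. On $J$ their weights are

$$\theta_k^\pm=c_0\theta_h\pm\kappa\tau_k\theta_g. \tag{22}$$

Let $\mathbb P^\pm$ be the laws of the controller's random numbers and of the measurements up to the end of $J$. Define

$$Q^\pm=\sum_{k\in J}(\theta_k^\pm)^\top\big(\phi(w_k)-\phi(w^\mp)\big),\qquad \Gamma=\sum_{k\in J}\operatorname{dist}(w_k)^2.$$

Thus $Q^\pm$ is the excess cost over resting in the better well.

**Lemma 5.** Let Assumption 4 hold.

(a) If $\mathbb E^+Q^++\mathbb E^-Q^-<\kappa\nu/4$, then $\mathbb E^+\Gamma\le2\kappa\nu/c_0$ and $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)>1/2$.

(b) Let $\nu\ge N_0$. Suppose either that the drift is regular with profile (7), or that it is the Haar drift with $J=[0,\nu)$, $\nu\le T/2$ and $\tau\equiv1$. There is $c_1\in(0,\kappa_0/2]$, depending only on the plant and the kernels, such that

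$$1\le\kappa\nu\le\frac{c_1\rho(2\nu)}{\sqrt{\log2\nu}}\quad\Longrightarrow\quad\mathbb E^+Q^++\mathbb E^-Q^-\ge\frac{\kappa\nu}4. \tag{23}$$

**Proof.** See Appendix. $\square$

**Theorem 3.** Let the plant be undisturbed and satisfy Assumptions 2 and 4. Let $e$ be the Haar drift of an arbitrary profile, or a regular Gaussian drift with profile (7). Then, over constant weights, every controller satisfies

$$\sup_{\|\theta\|\le1}\mathbb ER_T\ge\frac{c\,\rho_T^*}{\sqrt{\log T}}-C. \tag{24}$$

**Proof.** The benchmark can steer to $x_s$ and then follow the loop of Lemma 1 for $v^*$. Apart from the drift, its cost is therefore at most $T\ell^*+2D+H$.

Take $J=[0,\nu)$ and $\tau\equiv1$, and keep the weights (22) for all $T$ steps. Loops that rest for a long time in a well show that $\phi(w^\pm)\in\mathcal V$. Applying (8) to the closed loop on $[\nu,T)$ now gives

$$R_T\ge Q^\pm-6D-H \tag{25}$$

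in the respective environment.

Choose $n$ with $\rho(n)=\rho_T^*$. If $n<2N_0$ or $c_1\rho(n)<\sqrt{\log n}$, then (24) follows from $R_T\ge0$. Otherwise set $\nu=n/2$ and $\kappa\nu=c_1\rho(n)/\sqrt{\log n}$. Since $\rho(n)\le n$, we have $\kappa\le2c_1\le\kappa_0$. By (23) and (25), one of the two environments has expected regret at least $\kappa\nu/8-6D-H$. $\square$

Theorems 2 and 3 identify $\rho_T^*$ as the minimax regret over the drifts with a given profile, up to multiplicative and additive polylogarithmic terms. Knowing the law of the drift improves this worst-case guarantee by no more than such terms.

**Corollary 1.** Consider the plant of Theorem 3, and let $e$ be a standard Gaussian random walk with $e_{-1}=0$. Suppose that a controller satisfies $\mathbb E\sum_{k<T-1}\|w_{k+1}-w_k\|^2\le B$ for all constant weights. Then

$$\sup_{\|\theta\|\le1}\mathbb ER_T\ge\frac{cT}{\sqrt{1+B}}-C.$$

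**Proof.** Take $J=[0,T)$ and $\tau\equiv1$. The increments of $y$ carry independent standard Gaussian noise. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)=2\kappa^2\,\mathbb E^+\Big[g(w_0)^2+\sum_{k<T-1}\big(g(w_{k+1})-g(w_k)\big)^2\Big]\le C\kappa^2(1+B).$$

For $\kappa=c/\sqrt{1+B}$ with $c$ small, this is at most $1/2$. Apply Lemma 5(a) and (25). $\square$

A contraction constraint that bounds $\sum_k\|w_k-w^\circ\|^2$ independently of $T$ also bounds $B$. This holds even if the point $w^\circ$ is learned from the data. In the setting of Corollary 1, such a constraint forces linear regret for every regressor and every horizon rule.

### 4.3 Time-Varying Weights

Now let $\|\theta_{k+1}-\theta_k\|\le\mu$, so that the optimal operation itself can move. Let $\mathcal R_T(\mu)$ be the infimum over controllers of the worst expected regret over such deterministic weight sequences. Define

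$$\gamma(\mu)=\min_{n\text{ dyadic}}\{\mu n+\rho(n)/n\}.$$

**Theorem 4.** Let the plant be undisturbed and satisfy Assumptions 2 and 4. Let the drift be regular Gaussian with profile (7). For all sufficiently small $\mu>0$ and all dyadic $T\ge1/\mu$,

$$\frac{c\,\gamma(\mu)}{\sqrt{\log(1/\mu)}}\le\frac{\mathcal R_T(\mu)}T\le C\gamma(\mu)\log^C(1/\mu). \tag{26}$$

The constants may also depend on $p$. The upper bound is attained by restarting Algorithm 2 with a period chosen from $\mu$ and $p$.

**Proof.** **Part 1: the time scale.** The ratio $\rho(n)/n$ is nonincreasing and at most 1. Since $Na_N$ is nondecreasing, we have $\rho(n)\ge c\sqrt n$ and

$$\rho(n')\le C(1+\rho(n))\quad\text{for }n'\le n. \tag{27}$$

To check (27), note that it is immediate if $n'<2N_0$, if $\rho(n)=n$, or if the minimizing horizon for $n$ is at most $n'/2$. In the remaining case, take $N'=n'/2$. Then $n'N'a_{N'}\le\rho(n)^2$, so $\rho(n')\le(2\rho(n)^2)^{1/3}+\rho(n)$.

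Let $n$ be the largest dyadic number with $\mu n\le\rho(n)/n$. Then $n\le1/\mu$, and $n\to\infty$ as $\mu\to0$. Maximality and monotonicity give

$$c\sqrt n\le\rho(2n)<4\mu n^2,\qquad \mu n\le\gamma(\mu)\le4\mu n. \tag{28}$$

**Part 2: the upper bound.** Restart Algorithm 2 every $n$ steps, with run length $n$. In each run, Assumption 3 holds with the initial weight of that run and $\varepsilon=\mu n$. The profile is (7), because the increments are stationary.

Since (18) allows any initial state of the benchmark, the bounds of the runs can be added. By Theorem 2, (27) and (28), each run costs at most $C\mu n^2\log^Cn$. This proves the upper bound.

**Part 3: the lower bound.** Divide $[0,T)$ into intervals of length $\nu=n/2$. At position $i$ of each interval, put $\tau=2\min\{i,\nu-i\}/\nu$. Use the weights (22) with an independent fair sign on each interval, and with $\kappa=c\mu n/\sqrt{\log n}$.

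For small $c$, these weights move at speed at most $\mu$, and $\kappa\nu\le c_1\rho(n)/\sqrt{\log n}$. By (28), $\kappa\nu\to\infty$ as $\mu\to0$. Condition on the earlier signs and apply Lemma 5(b). On each interval, the expected excess over the better well is at least $\kappa\nu/8$.

The benchmark can move to that well in the first $2D$ steps of the interval, at an extra cost of at most $4D$. The regret, averaged over the signs, is therefore at least

$$(T/\nu)(\kappa\nu/8-4D)\ge\kappa T/16$$

for small $\mu$. Some deterministic sign sequence does at least as badly. Now use (28). $\square$

## 5 EXAMPLES

The two examples are analytical. The first verifies Assumption 4, and the second evaluates the rates.

### 5.1 Two Gaussian Kernels

Take any two steady states with different state components, and any kernel width $\varsigma>0$. Put the origin at their midpoint, and let $t$ be the coordinate along the line through them. They lie at $t=\pm t_0$. By continuity, there is $t_1>0$ with $t_1\tanh(t_0t_1/\varsigma^2)=t_0$. Center two Gaussian kernels on this line at $t=\pm t_1$. Their sum is proportional to

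$$\exp\big(-\|w\|^2/(2\varsigma^2)\big)\cosh(t_1t/\varsigma^2).$$

Its logarithmic derivative in $t$ is $(t_1\tanh(t_1t/\varsigma^2)-t)/\varsigma^2$. This is strictly concave for $t>0$ and vanishes at $0$ and $t_0$. Hence the sum has exactly two global maxima. They are the given steady states, and both are nondegenerate.

Since $Z$ is compact, a negative multiple of the sum serves as $h$. A multiple of the difference of the kernels serves as $g$. Centering and rescaling the kernels changes neither property.

The simplest admissible plant is the one-step delay $x_{k+1}=u_k$ on $Z=[-1,1]^2$, for which $D=1$. Thus all the lower bounds already hold with one state, one input and two unknown weights.

### 5.2 Power-Law and Mixed Drifts

Let $p(\omega)=\omega^{-\beta}$ with $0\le\beta\le2$. Then $a_N=4\pi N^{\beta-1}$, and the two terms in (6) have orders

$$n^{2/3}N^{(\beta-1)/3}\qquad\text{and}\qquad n^{1/2}N^{\beta/2}.$$

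For $\beta<1$, they balance at $N\asymp n^{1/(2+\beta)}$. For $\beta\ge1$, both are nondecreasing in $N$. For the plants of Section 4.2, Theorems 2–4 give the following rates.

| Drift | A horizon attaining the order of $\rho(T)$ | Minimax regret, constant weights | Average loss, weights at speed $\mu$ |
|---|---|---|---|
| White, $\beta=0$ | $T^{1/2}$ | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(\mu^{1/3})$ |
| Long memory, $0<\beta<1$ | $T^{1/(2+\beta)}$ | $\tilde\Theta(T^{(1+\beta)/(2+\beta)})$ | $\tilde\Theta(\mu^{1/(3+\beta)})$ |
| Flicker to random walk, $1\le\beta\le2$ | $N_0$ | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\mu^{1/4})$ |

Next, let $p(\omega)=1+q^2/\omega^2$ with $0<q\le1$. This is white noise with a weak random-walk component, and $a_N\asymp1/N+q^2N$. Every horizon has $a_N\ge cq$ and $Na_N\ge c$. Choosing $N\asymp\min\{1/q,T\}$ shows that

$$\rho_T^*\asymp\sqrt T+q^{1/3}T^{2/3}.$$

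Thus the drift begins to dominate the cost of learning after about $q^{-2}$ steps.

The upper bound needs no Gaussian model. Let $\varepsilon=0$. Independent identically distributed errors with finite variance and any mean give regret $\tilde O(\sqrt T)$. This includes the uniform noise in the four-tank study of Xiong et al. (2025). Any exogenous drift with bounded increments has bounded $a_{N_0}$ and gives $\tilde O(T^{2/3})$. The controller is the same in both cases.

## 6 CONCLUSION

For known, finite-time controllable plants with a tube, a randomized varying horizon EMPC was shown to learn a kernel cost under arbitrary exogenous additive drift. Its regret is governed by the Allan variance of the drift, apart from the tube and kernel errors. For undisturbed plants with a double well in the kernel span, no controller improves on this worst-case rate by more than logarithmic terms. For regular Gaussian drifts, the characterization extends to slowly moving weights.

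Three questions remain open: the exact logarithmic factors, adaptation to an unknown speed of the weights, and the replacement of global solutions of (9) by local ones.

## APPENDIX

**Proof of Lemma 1.** We use the following theorem of Stromquist and Woodall (1985). Given $j$ nonatomic probability measures on an interval and $t\in[0,1]$, some union of at most $j$ subintervals has measure $t$ under each of them.

For each state $x$ in Assumption 2, fix $D$-step trajectories from $x_s$ to $x$ and from $x$ to $x_s$. Denote their feature sums by $F(x)$ and $F'(x)$. For $w=(x,u)\in\bar Z$, put

$$\tilde\phi(w)=F(x)+\phi(w)-F(f(w)).$$

By telescoping, $\phi$ and $\tilde\phi$ have the same sum over every loop. Moreover,

$$\tilde\phi(w)=\big[F(x)+\phi(w)+F'(f(w))\big]-\big[F(f(w))+F'(f(w))\big].$$

Both brackets lie in $\mathcal F_P$. Hence $\tilde\phi(w)\in2\mathcal B$, and therefore $\mathcal V\subseteq2\mathcal B$.

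Put $N'=N-2D(S+1)$. If $N'\le0$, then $\Phi=0$ works, since $2N\le C_0$.

Suppose $N'>0$. Because $\mathcal F_N$ and $\mathcal B$ are compact, it suffices to treat a $v$ that is the average of a loop $\bar w_0,\dots,\bar w_{L-1}$. By repeating this loop, we may assume $L\ge N$.

On the real interval $[0,L)$, take Lebesgue measure and the $S$ measures with positive densities $2P+1+\tilde\phi_j(\bar w_{\lfloor s\rfloor})$. Normalize them and apply the cited theorem with $t=N'/L$. This gives a union $E$ of at most $S+1$ intervals with

$$|E|=N',\qquad \int_E\tilde\phi(\bar w_{\lfloor s\rfloor})\,ds=N'v.$$

Shrink each interval to integer endpoints, discarding it if it contains no full step. This removes total length at most $2(S+1)$. Each remaining interval is a segment of the trajectory. Close each segment into a loop with $2D$ further steps, and concatenate these loops. Their total length is at most $N$. Pad with resting steps to obtain an $N$-step loop with feature sum $\Phi$.

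At most $(2D+2)(S+1)$ steps of this loop lie outside the retained segments. The difference $\Phi-Nv$ is the sum of $\tilde\phi$ over these steps, minus its integral over the removed set, minus $(N-N')v$. It is therefore a combination of elements of $2\mathcal B$ with total absolute weight at most

$$(2D+2)(S+1)+2(S+1)+2D(S+1)=C_0/2.$$

Since $\mathcal B$ is convex and symmetric, $\Phi-Nv\in C_0\mathcal B$. $\square$

**Proof of Lemma 5.** Part 1 proves (a), and Parts 2–4 prove (b).

**Part 1: small regret identifies the environment.** Assign each $w_k$ to its nearest well. Let $U^\pm$ be the sum of $\tau_k$ over the times in $J$ assigned to $w^\pm$. Then $\bar\tau=U^++U^-$ is deterministic and lies in $[\nu/2,\nu]$.

For $s\ge0$, we have

$$c_0s^2-\kappa L_gs\ge\frac{c_0s^2}2-\frac{\kappa^2L_g^2}{2c_0}\ge\frac{c_0s^2}2-\frac\kappa8.$$

Assumption 4 therefore gives

$$Q^\pm\ge\frac{c_0}2\Gamma+2\kappa U^\pm-\frac{\kappa\bar\tau}4.$$

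Under the hypothesis of (a), it follows that

$$\frac{c_0}2\mathbb E^+\Gamma+2\kappa\big(\mathbb E^+U^++\mathbb E^-U^-\big)<\kappa\bar\tau.$$

This proves the bound on $\mathbb E^+\Gamma$. It also gives $\mathbb E^-U^+-\mathbb E^+U^+>\bar\tau/2$. Since $0\le U^+\le\bar\tau$, the total variation distance exceeds $1/2$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)>1/2$.

**Part 2: the signal.** Put $s_k=\tau_kg(w_k)$ on $J$, and $s_k=0$ at all other integers. Let $\Sigma$ be the covariance of $e$ from time 0 to the end of $J$. Multiplication by the inverse of its lower triangular Cholesky factor whitens the drift and preserves causality. The chain rule for relative entropy then gives

$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)=2\kappa^2\,\mathbb E^+\big[s^\top\Sigma^{-1}s\big]. \tag{29}$$

Since $f$ is continuous and $x^+\ne x^-$, there is $r_0>0$ with the following property. If $w_k$ is within $r_0$ of one well, then $w_{k+1}$ is not within $r_0$ of the other. Consequently, every time interval $I\subseteq J$ satisfies

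$$\max_{i,j\in I}|g(w_i)-g(w_j)|^2\le C\min\Big\{1,\sum_{k\in I}\operatorname{dist}(w_k)^2\Big\}. \tag{30}$$

Indeed, if all the distances are below $r_0$, the trajectory stays near one well and the Lipschitz bound applies. Otherwise the sum is at least $r_0^2$, and boundedness of $g$ suffices.

**Part 3: information at each scale.** We show that

$$s^\top\Sigma^{-1}s\le C\sum_{N\le\nu,\ N\text{ dyadic}}\frac{\min\{\nu/N,\,1+\Gamma\}}{a_N}. \tag{31}$$

*Haar drift.* On $[0,\nu)$, the constant sequence and the $\chi_{N,t}$ supported there form a basis. The coordinates of $e$ in this basis are independent. The constant coordinate has variance at least $a_\nu/2$. With $\bar s$ the mean of $s$ on $J$, we obtain

$$s^\top\Sigma^{-1}s\le\frac{2\bar s^2}{a_\nu}+\sum_{N<\nu}\ \sum_{t<\nu/(2N)}\frac{d_{N,t}(s)^2}{2a_N}.$$

Apply (30) to each slot. The slots of a given length are disjoint, so (31) follows.

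*Regular drift.* Here (7) defines $a_N$ for all dyadic $N\ge1$. For a vector $\psi$ supported on the observed times,

$$\operatorname{Var}(\psi^\top e)=\frac1\pi\int_0^\pi|\hat\psi|^2p\,d\omega,$$

where the hat denotes the Fourier transform. In the case of stationary increments, $\psi$ is first extended by $\psi_{-1}=-\sum_{k\ge0}\psi_k$. This does not change $\psi^\top s$. Parseval's identity and the Cauchy–Schwarz inequality give

$$s^\top\Sigma^{-1}s=\sup_{\psi\ne0}\frac{(\psi^\top s)^2}{\operatorname{Var}(\psi^\top e)}\le\frac1\pi\int_0^\pi\frac{|\hat s|^2}p\,d\omega.$$

Frequencies below $1/\nu$ contribute at most $\|s\|^2/p(1/\nu)\le C/a_\nu$.

The bands $[1/N,\pi/N]$, for dyadic $N\le\nu$, cover the remaining frequencies. On such a band, $p(\omega)\ge p(1/N)/\pi^2$ and $|1-\mathrm e^{\mathrm iN\omega}|^2\ge2-2\cos1$. The band therefore contributes at most

$$\frac C{p(1/N)}\sum_{k\in\mathbb Z}(s_{k+N}-s_k)^2.$$

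This sum is at most $4\|s\|^2\le C\nu$. It is also at most $CN(1+\Gamma)$. To see this, note that at most $2N$ terms have exactly one index in $J$, and each of them is bounded. By (30), a term with both indices in $J$ is at most

$$C\sum_{i=k}^{k+N}\operatorname{dist}(w_i)^2+C(N/\nu)^2.$$

Each distance occurs in at most $N+1$ such terms. Since $p(1/N)=Na_N/(4\pi)$, this proves (31).

**Part 4: conclusion.** For both drifts, $a_N\ge a_{N_0}/N_0$ when $N<N_0$. The corresponding terms of (31) can therefore be absorbed into the term $N=N_0$.

Suppose that $\kappa\nu\ge1$ and that the conclusion of (23) fails. Part (a), (29), (31) and Jensen's inequality give

$$\frac12<C\kappa^2\sum_{N_0\le N\le\nu}\frac{\min\{\nu/N,\ \kappa\nu\}}{a_N}.$$

The sum has at most $\log2\nu$ terms. Hence one dyadic $N$ in this range satisfies both

$$\nu Na_N\le C(\kappa\nu)^2\log2\nu\qquad\text{and}\qquad\nu^2a_N\le C(\kappa\nu)^3\log2\nu.$$

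By (6), $\rho(2\nu)\le C\kappa\nu\sqrt{\log2\nu}$. For sufficiently small $c_1$, this contradicts the hypothesis of (23). $\square$
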